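# How Much Averaging Can Posterior Sampling Afford? Sharp Regret Rates for Ensemble Planning in Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning agents often plan against the average value of several plausible models. Averaging is meant to curb the over-exploration of posterior sampling, and it has been claimed to preserve $\widetilde O(\sqrt T)$ Bayes regret. We study every averaging rule whose weights are drawn from a fixed law, independently of the data. Its worst-case regret is determined, up to logarithmic factors, by the probability $G(u)$ that some sampled model receives weight at least $1-u$. Efficient learning and bounded over-exploration can be achieved together exactly when $u^2\lesssim G(u)\lesssim u$, with logarithmic slack on the left. This yields *Randomized Conservative Policy Update* (RCPU), which makes one planning call per episode. Its expected regret in each episode is at most $1+\eta$ times the least possible given the data. Its Bayes regret is $\widetilde O(\sqrt{d_Kd_ET/\eta})$, where $d_K$ and $d_E$ are the Kolmogorov and eluder dimensions, and no algorithm has a better trade-off, up to logarithms. Equal weights fall outside the window. For $N\ge2$ samples and dynamics linear in $d$ parameters, their worst-case Bayes regret is $\widetilde\Theta(T^{1-1/\kappa})$ with $\kappa=\max\{N,(N-1)d/2\}$.

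## 1 Introduction

A model-based reinforcement learning (MBRL) agent must turn its uncertainty about the dynamics into a single policy. Posterior sampling (PSRL) does so by planning in one sampled model [1]. Its Bayes regret is $\widetilde O(\sqrt{d_Kd_ET})$ [2]. However, a single model will accept a large loss under all other models in exchange for a negligible gain under itself. Many practical methods instead optimize an average over an ensemble [3, 4].

Zhang [5] asked whether averaging can remove this over-exploration while keeping the guarantee of PSRL. The proposed Dual Conservative Policy Update (DCPU) maximizes the average value of $N$ sampled models, and it was claimed to match the regret bound of PSRL. We show that the claim fails for every $N\ge2$. The goal itself is attainable, and we identify the weight distributions that attain it.

In this work, we allow the weights of the average to be random. We prove upper and lower regret bounds that match up to logarithms for every law of the weights. We also compute exactly how well each law can limit the cost of an episode. Optimizing these two formulas gives the rule

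$$\pi_t\in\operatorname*{argmax}_\pi\Big\{V^{f_t}_\pi+\lambda_t\,\mathbb E_{f\sim\phi_t}V^f_\pi\Big\},\qquad f_t\sim\phi_t,\quad\lambda_t\sim\mathrm{Unif}[0,1/\eta],\tag{1}$$

where $\phi_t$ is the posterior. Finally, we determine the exact regret exponents of equal weights. For these, the dimension of the model class enters the exponent of $T$.

## 2 Problem Formulation

### 2.1 Model-based Reinforcement Learning

An episode has $H$ steps and starts from a known distribution. States lie in a Euclidean space and evolve as

$$s_{h+1}=f^*(s_h,a_h)+\xi_h,\qquad\xi_h\sim\mathsf N(0,I).$$

The model $f^*$ is drawn from a known prior $\phi$ on a class $\mathcal F$ whose members satisfy $\|f(s,a)\|\le B$, with $B\ge1$. The return is a known function of the trajectory with values in $[0,1]$. For a policy $\pi$ in a given class $\Pi$, let $V^f_\pi$ be its expected return in model $f$, and let $V^f_*=\max_\pi V^f_\pi$. We assume that mixtures of value functions attain their maxima over $\Pi$ and that all quantities are measurable. Ties may be broken arbitrarily.

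Write $\mathcal H_t$ for the history before episode $t$, $\phi_t$ for the posterior, and $\bar V_t(\pi)=\mathbb E_{f\sim\phi_t}V^f_\pi$.

### 2.2 Cumulative Regret and Conservative Exploration

The posterior regret of a policy and the Bayes regret of an algorithm are

$$\Delta_t(\pi)=\mathbb E_{f\sim\phi_t}[V^f_*-V^f_\pi],\qquad\mathrm{BayesRegret}(T)=\sum_{t=1}^T\mathbb E\,\Delta_t(\pi_t).$$

**Definition 1.** An algorithm is *$c$-conservative* if, almost surely and for every $t$,
$$\mathbb E[\Delta_t(\pi_t)\mid\mathcal H_t]\le c\min_\pi\Delta_t(\pi).$$

This limits over-exploration without reference to any complexity measure.

For cumulative regret we use the measures of [2, 6]. Let $\mathcal N(\alpha)$ be the size of a smallest $\alpha$-net of $\mathcal F$, contained in $\mathcal F$, in the supremum norm. Its growth exponent as $\alpha\to0$ is $d_K$. A state-action pair $x$ is *$\varepsilon$-independent* of $x_1,\dots,x_n$ if some $f,g\in\mathcal F$ satisfy $\sum_i\|f(x_i)-g(x_i)\|^2\le\varepsilon^2$ and $\|f(x)-g(x)\|>\varepsilon$. Put $\alpha_0=(TH)^{-1/2}$. The eluder dimension $d_E$ is the greatest length of a sequence in which, for some $\varepsilon\ge\alpha_0$, each element is $\varepsilon$-independent of its predecessors. Define

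$$\beta=3+16\log(2T\mathcal N(\alpha_0)),\qquad\Lambda=2+4B^2Hd_E+8\beta d_E\log(2B/\alpha_0).\tag{2}$$

For fixed $B,H$ and $d_K\ge1$, we have $\Lambda=\widetilde O(d_Kd_E)$. Tildes hide powers of $\log T$.

## 3 Analysis of Existing Planning Rules

### 3.1 Greedy Model Exploitation

Maximizing $\bar V_t$ is $1$-conservative. It can stop learning forever, because a policy that is best on average need not produce new information. This is the classical phenomenon of incomplete learning [7].

### 3.2 Posterior Sampling Reinforcement Learning

PSRL maximizes $V^{f_t}_\pi$ for one sample $f_t\sim\phi_t$. Its regret is bounded by the confidence widths of the policies it executes, and the eluder dimension controls their sum. It is not $c$-conservative on all problems for any finite $c$, as Theorem 1 shows.

### 3.3 Equally Weighted Ensembles

The *$N$-average rule* draws independent samples $f_{t,1},\dots,f_{t,N}$ from $\phi_t$ and maximizes $\frac1N\sum_iV^{f_{t,i}}_\pi$. DCPU first improves the previous policy under the mean model within a trust region. It then maximizes the same average within a second trust region around the result. When the second constraint is inactive, DCPU is the $N$-average rule.

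The regret proof in [5, Eq. (30)] applies the eluder bound to the widths of policies that are not executed. That bound covers only visited state-action pairs, and the conclusion is false.

**Proposition 1.** *For every $D$ there is a problem with $H=B=d_E=1$ and $|\mathcal F|=2^D$, and an initial policy, on which DCPU has Bayes regret at least $T/300$ for all $T\le e^{D/32}/4$. This holds for all trust-region radii and all $N\ge2$, including the exact posterior expectation.*

Averaging is also costly on a fixed elementary problem with a uniform prior.

**Proposition 2.** *Suppose one action returns $1/2$ and the other returns a Bernoulli$(\theta)$ reward, with $\theta\sim\mathrm{Unif}[0,1]$. For $N\ge2$, the $N$-average rule has Bayes regret $\Omega(T^{1-1/N}/\log^3T)$.*

## 4 Randomized Conservative Policy Update

### 4.1 Weighted Planning

A *weighted rule* is specified by a law for nonnegative weights $(w_0,\dots,w_N)$ summing to one. In each episode it draws fresh weights independently of everything else, draws $N$ independent posterior samples, and executes

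$$\pi_t\in\operatorname*{argmax}_\pi\widehat V_t(\pi),\qquad\widehat V_t(\pi)=w_0\bar V_t(\pi)+\sum_{i=1}^Nw_iV^{f_{t,i}}_\pi.\tag{3}$$

Its *dilution* and *dilution law* are

$$U=1-\max_{i\ge1}w_i,\qquad G(u)=\mathbb P(U\le u).$$

PSRL has $U=0$, greedy planning has $U=1$, and the $N$-average rule has $U=1-1/N$.

### 4.2 Conservative Exploration with a Random Weight

RCPU is the weighted rule (1). The coefficient $\lambda_t$ is the price that the sampled model pays for each unit of posterior mean value it gives up. A fixed price can block useful exploration forever. A uniform price admits each experiment with a probability governed by its ratio of gain to cost.

**Algorithm 1** Randomized Conservative Policy Update

```
Input: prior φ, tolerance η in (0,1].
1: for episode t = 1, 2, ... do
2:     Draw f_t from the posterior and λ_t from Unif[0, 1/η]
3:     Compute π_t by Eq. (1)
4:     Execute π_t and update the posterior
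5: end for
```

Here $U=\lambda_t/(1+\lambda_t)$, so $G(u)=\min\{1,\eta u/(1-u)\}$. The algorithm uses neither $T$ nor confidence sets.

## 5 Analysis

### 5.1 Cost of a Single Episode

**Theorem 1.** *For a dilution law $G$, let*
$$K=\sup_{0<u<1}\frac{1-u}{u}\,G(u).$$

*(a) The rule that maximizes $(1-U)V^{f_t}_\pi+U\bar V_t(\pi)$, with $U\sim G$, is $(1+K)$-conservative on every problem.*

*(b) If $c<1+K$, no weighted rule with dilution law $G$ is $c$-conservative on every problem.*

In particular, running PSRL with any fixed positive probability gives $K=\infty$.

### 5.2 Regret of Every Weighted Rule

**Theorem 2.** *Consider any weighted rule with dilution law $G$, and interpret $1/0$ as $\infty$.*

*(a) On every problem,*
$$\mathrm{BayesRegret}(T)\le33\int_0^1\min\Big\{T,\sqrt{\Lambda T/G(u)}\Big\}\,du.$$

*(b) For every $T$, $u\in(0,1]$ and integer $D\ge160\log(3T)$, there is a problem with $H=B=1$, $d_E\le1$ and $|\mathcal F|=2^D$ on which*
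$$\mathrm{BayesRegret}(T)\ge\frac{u}{1300}\min\Big\{T,\sqrt{DT/G(u)}\Big\}.$$

The problems in (b) have $\Lambda=O(D\log(3T))$. Splitting the integral in (a) at $1/T$ bounds it by $1+\log T$ times

$$\sup_{0<u\le1}\;u\,\min\Big\{T,\sqrt{\Lambda T/G(u)}\Big\}.\tag{4}$$

Thus (4) is the worst-case regret of the rule, up to logarithms. It depends on the ensemble size only through $G$.

The proof of (a) does not require the executed policy to be nearly optimal for any sampled model. It sorts policies by confidence width. Whenever doubling the permitted width would help the leading sample enough, the weighted planner must choose a policy of large width.

**Corollary 1.** *RCPU is $(1+\eta)$-conservative and satisfies*
$$\mathrm{BayesRegret}(T)\le66\sqrt{\Lambda T/\eta},\qquad\mathbb E\Delta_t(\pi_t)\le(1+\eta)\,\mathbb E\Delta_s(\pi_s)\quad\text{for all }s\le t.$$
*Conversely, for all $D$, $T$ and $\eta\in(0,1]$, there is a problem with $H=B=1$, $d_E\le1$ and $|\mathcal F|=2^D$ on which every $(1+\eta)$-conservative algorithm, weighted or not, has Bayes regret at least $\frac1{450}\min\{T,\sqrt{DT/\eta}\}$.*

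**Corollary 2.** *A dilution law admits a rule that is $O(1)$-conservative and has regret $\widetilde O(\sqrt{\Lambda T})$ on all problems if and only if, as $u\to0$,*
$$u^2/\mathrm{polylog}(1/u)\le G(u)\le O(u).$$
*For fixed $a>0$, Dirichlet$(a,\dots,a)$ weights on $N\ge2$ samples have worst-case regret $\widetilde\Theta(\Lambda^{1/\kappa}T^{1-1/\kappa})$ for $T\ge\Lambda$, where $\kappa=\max\{2,(N-1)a\}$.*

For example, uniformly random convex weights retain $\sqrt T$ regret with three models and lose it with four.

### 5.3 Exact Exponents for Equal Weights

Equal weights have $G(u)=0$ for $u<1/2$, so Theorem 2 gives linear regret once the dimension is of order $\log T$. In fixed dimension, the samples occasionally agree, and these rare agreements set the rate.

**Theorem 3.** *Fix $N\ge2$ and run the $N$-average rule. Constants may depend on $N,H,B,d,k,C_0$.*

*(a) Suppose $f_\theta(x)=\psi(x)\theta$, with $\theta\in\mathbb R^d$, $\|\theta\|\le1$ and $\|\psi(x)\|_{\rm op}\le B$. The worst-case Bayes regret over such problems is*
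$$\widetilde\Theta(T^{1-1/\kappa}),\qquad\kappa=\max\{N,\,(N-1)d/2\}.$$

*(b) Suppose $\mathcal N(\alpha)\le C_0\alpha^{-k}$ for all $\alpha\le1$, where $k\ge0$. Then the Bayes regret is*
$$\widetilde O\big((1+d_E)^{1/\kappa}\,T^{1-1/\kappa}\big),\qquad\kappa=\max\{N,\,2+(N-1)k\}.$$
*For every large $T$, some such problem with $H=B=1$, $d_E\le1$ and $C_0=2^{1+k/2}$ has regret $\Omega(T^{1-1/\kappa})$.*

**Remark 1.** For linear dynamics, equal averaging retains $\widetilde O(\sqrt T)$ regret precisely when $N=2$ and $d\le4$. Five models and ten parameters give $T^{19/20}$.

### 5.4 Limitations and Practical Algorithm

The posterior mean value in (1) can be replaced by the average over $N-1\ge1$ further samples. This can only decrease the dilution, so the regret bound of Corollary 1 is unchanged. For finite $\Pi$, the inequality in Definition 1 acquires the additive term $\sqrt{\log|\Pi|/(2N-2)}$; see Appendix A.1.

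Our results assume exact planning and fresh exact posterior samples. They do not cover persistent bootstrapped ensembles. The guarantees are Bayesian expectations and do not imply improvement along every run. Except in Proposition 2, the hard problems may depend on $T$. The upper bounds of Theorem 3 concern planning without trust regions.

## 6 Additional Related Work

The standard analysis of PSRL [2, 6] and recent work on its minimax optimality [8] concern one sampled model. Ensemble sampling [9] also acts on one member at a time. Curi et al. [10] classify ensemble averaging as greedy exploitation, while Roy et al. [11] report empirical gains from averaging posterior samples.

In multi-armed bandits, under-dispersed sampling is known to be harmful [12], and averages of Gaussian samples have been analyzed in [13]. Related algorithmic ideas include mixing greedy and sampled estimates [14], randomizing a confidence multiplier [15], and training on random convex combinations of value networks [16]. To our knowledge, earlier work gives neither the characterization (4) nor the dimension-dependent exponents of Theorem 3.

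Information-directed sampling [17, 18] is known to incur at most twice the greedy regret in each round [19]. It optimizes explicit estimates of regret and information, and RCPU needs neither.

Theorem 1 uses the argument behind the optimality of posted prices [20]. The policy cover in Theorem 3(a) adapts the polytope approximation of Dudley [21] and Bronshtein and Ivanov [22].

## 7 Conclusion & Discussions

The worst-case regret of weighted planning is governed by how often one sampled model nearly dominates the average. Equal weights never permit this, and PSRL permits it too often. RCPU lies between them and attains the optimal trade-off between immediate and cumulative regret, up to logarithms. It remains open whether the same window holds for persistent ensembles, and what the exponents are under a fixed smooth prior.

## A Proofs

We use the following two constructions and the three lemmas of Appendix B.

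**Width systems.** A *width system with budget $\Lambda\ge1$* consists of nonempty sets $\mathcal F_t\subseteq\mathcal F$ and functions $\omega_t:\Pi\to[0,1]$, determined by $\mathcal H_t$, such that

$$\mathbb P(f^*\notin\mathcal F_t)\le\frac1T,\qquad\sup_{f,g\in\mathcal F_t}|V^f_\pi-V^g_\pi|\le\omega_t(\pi),\qquad\sum_{t\le T}\mathbb E\,\omega_t(\pi_t)^2\le\Lambda.$$

Lemma 1 supplies one with the budget (2). By Markov's inequality,

$$\sum_{t\le T}\mathbb P(\omega_t(\pi_t)>y)\le\Lambda/y^2.\tag{5}$$

Let $v_t=\sup_\pi\inf_{f\in\mathcal F_t}V^f_\pi$. For $f\in\mathcal F_t$, define

$$L_t(f,y)=\max\Big\{v_t,\sup_{\pi:\,\omega_t(\pi)\le y}V^f_\pi\Big\},\qquad\delta_t(f,y)=L_t(f,2y)-L_t(f,y).$$

Set $\delta_t(f,y)=0$ for $f\notin\mathcal F_t$. Since $v_t\le L_t(f,y)\le v_t+y$, we have $0\le\delta_t(f,y)\le2y$. Sums over $y$ range over $\{1/2,1/4,\dots\}$.

**Gate problems.** A *gate problem* has $H=1$ and one *safe* action, whose return is known and whose outcome does not depend on the model. All other actions are *risky* and share the same model-dependent next-state law. Hence $d_E\le1$.

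The problem $\mathrm{Gate}(\Theta,y,\gamma)$ has a uniform prior on a finite set $\Theta$ of unit vectors, and $y\in(0,1]$. Let $\Phi$ be the normal distribution function.

- A risky action $a\in\Theta$ produces $s_2=y\theta+\xi$ and returns $\Phi(\langle a,s_2\rangle)$.
- The safe action produces $s_2=\xi$ and returns $\Phi(y/\sqrt2)-\gamma$.

The safe action has regret $\gamma$ in every model. A risky action has value $\Phi(y\langle a,\theta\rangle/\sqrt2)$. Since $\Phi'(1/\sqrt2)/\sqrt2>1/5$,

$$V^\theta_*-V^\theta_a\ge\tfrac y5\,(1-\langle a,\theta\rangle).\tag{6}$$

### A.1 Proof of Theorem 1

*Part (a).* Assume $K<\infty$. Condition on $\mathcal H_t$ and let $q$ maximize $\bar V_t$. Put $\lambda=U/(1-U)$. The definition of $K$ gives $\mathbb P(\lambda\le x)\le Kx$ for $x>0$, so $\lambda>0$ almost surely.

Fix the sample $f_t=f$ and set $c(\pi)=\bar V_t(q)-\bar V_t(\pi)$. For finite $\lambda$, the executed policy attains

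$$\Gamma(\lambda)=\max_\pi\{V^f_\pi-\lambda c(\pi)\}.$$

This function is convex, with $\Gamma(0)=V^f_*$ and $\Gamma\ge V^f_q$. Let $h=(-\Gamma'_-)_+$, where $\Gamma'_-$ is the left derivative. Then $h$ is nonincreasing and $\int_0^\infty h\le V^f_*-V^f_q$.

For $x<\lambda$ we have $\Gamma(x)\ge\Gamma(\lambda)+(\lambda-x)c(\pi_t)$, so $c(\pi_t)\le h(\lambda)$. This also holds for $\lambda=\infty$ with $h(\infty)=0$. Each set $\{h>z\}$ is an interval starting at zero, so $\lambda$ lies in it with probability at most $K$ times its length. Integrating over $z>0$ gives

$$\mathbb E_\lambda\,c(\pi_t)\le K\int_0^\infty h\le K(V^f_*-V^f_q).$$

Averaging over $f$ yields $\mathbb E\,c(\pi_t)\le K\Delta_t(q)$. Since $\Delta_t(\pi_t)=\Delta_t(q)+c(\pi_t)$, the claim follows.

For the variant in Section 5.4, let $W$ be the average of the further samples. The same argument applies to $c(\pi)=W(q)-W(\pi)$, because it used only $c(q)=0$. Now use $\mathbb EW(q)=\bar V_t(q)$ and Hoeffding's maximal inequality, which gives $\mathbb E\max_\pi(W-\bar V_t)(\pi)\le\sqrt{\log|\Pi|/(2N-2)}$.

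*Part (b).* Fix $0<u<u'<1$ and put $c_0=\Phi(1/\sqrt2)-1/2$. Consider the first episode of $\mathrm{Gate}(\{e_1,\dots,e_M\},1,c_0u')$, with $1-1/M\ge u'$. The least posterior regret is $c_0u'$, and each risky action has posterior regret $c_0(1-1/M)$.

If $U\le u$, the action matching the leading sample has weighted regret at most $c_0u<c_0u'$. The rule therefore takes a risky action. Its conservativeness factor is at least
$$1+G(u)\,\frac{1-1/M-u'}{u'}.$$
Let $M\to\infty$ and $u'\downarrow u$, and take the supremum over $u$. □

### A.2 Proof of Theorem 2

*Part (a).* Relabel the samples so that $w_1=1-U$. The sample $f_1=f_{t,1}$ is still a posterior draw independent of $U$. Write
$$\widehat V_t(\pi)=(1-U)V^{f_1}_\pi+U\int V^f_\pi\,\mu(df),$$
taking $\mu=\phi_t$ when $U=0$. The random probability measure $\mu$ has conditional mean $\phi_t$, so $b=\mu(\mathcal F\setminus\mathcal F_t)$ satisfies $\mathbb Eb\le1/T$. If $f_1\in\mathcal F_t$, then

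$$|\widehat V_t(\pi)-V^{f_1}_\pi|\le U(\omega_t(\pi)+b).\tag{7}$$

Suppose that $U\le u$, $b\le y$ and $\delta_t(f_1,y)>5uy$. Then $f_1\in\mathcal F_t$, and some $\pi'$ of width at most $2y$ has $V^{f_1}_{\pi'}>L_t(f_1,y)+5uy$. By (7), every $\pi$ of width at most $y$ satisfies
$$\widehat V_t(\pi)\le L_t(f_1,y)+2uy<\widehat V_t(\pi').$$
Hence $\omega_t(\pi_t)>y$.

The pair $(\mathcal H_t,f_1)$ has the law of $(\mathcal H_t,f^*)$ and is independent of $U$. Using (5) and $\mathbb P(b>y)\le1/(Ty)$, we obtain

$$G(u)\sum_t\mathbb P\big(\delta_t(f^*,y)>5uy\big)\le\frac\Lambda{y^2}+\frac1y\le\frac{2\Lambda}{y^2}.$$

Integrating the tail gives

$$\sum_t\mathbb E\,\delta_t(f^*,y)\le5\int_0^1\min\Big\{yT,\frac{2\Lambda}{yG(u)}\Big\}\,du.$$

For any $A>0$, splitting at $y=\sqrt{A/T}$ shows that $\sum_y\min\{yT,A/y\}\le\min\{T,4\sqrt{AT}\}$. The sum over $y$ is therefore at most $20\sqrt2$ times the integral in the theorem. That integral is at least $\min\{T,\sqrt{\Lambda T}\}\ge1$. Lemma 2 completes the proof, since $4+20\sqrt2<33$.

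*Part (b).* Use $\mathrm{Gate}(\Theta,y,\gamma)$ with $\Theta=\{\pm D^{-1/2}\}^D$ and $\gamma=yu/50$. We choose $y$ at the end. Every posterior is a product measure. Let $\mathcal P$ be the set of product measures whose mean $m$ has $\|m\|\le1/2$. By (6), at any such posterior every risky action has regret at least $y/10\ge5\gamma$.

*The posterior moves slowly.* Let $n=\lfloor D/(20y^2)\rfloor$, and let $S$ be the sum of the first $n$ risky observations. The corresponding posterior mean has coordinates $m_j=D^{-1/2}\tanh(yS_j/\sqrt D)$. Therefore

$$\mathbb E\|m\|^2\le\frac{y^2}{D^2}\,\mathbb E\|S\|^2=\frac{y^2(n^2y^2+nD)}{D^2}<\frac1{16}.$$

Posterior means form a martingale. By Doob's inequality, the posteriors after $0,\dots,n$ risky observations all lie in $\mathcal P$ with probability at least $3/4$.

*The rule rarely explores.* Fix a posterior in $\mathcal P$ and weights with $U>u$. Let $\theta_1,\dots,\theta_N$ be the samples, put $\theta_0=m$, and let $\bar\theta=\sum_{i\ge0}w_i\theta_i$. Then

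$$1-\|\bar\theta\|^2=\sum_{i,j\ge0}w_iw_j(1-\langle\theta_i,\theta_j\rangle),$$

and all terms are nonnegative. The pairs other than $(i,i)$ with $i\ge1$ have total weight $1-\sum_{i\ge1}w_i^2\ge U>u$.

A pair involving index $0$ has inner product at most $1/2$. For distinct $i,j\ge1$, the inner product is a sum of $D$ independent terms $\pm1/D$ and has mean $\|m\|^2\le1/4$. By Hoeffding's inequality, it exceeds $1/2$ with probability at most $e^{-D/32}$.

By Markov's inequality, except with probability $2e^{-D/32}$, pairs with inner product at most $1/2$ carry at least half of this total weight. In that case $1-\|\bar\theta\|^2>u/4$. By (6), each risky action then has weighted regret at least
$$\tfrac y5(1-\|\bar\theta\|)\ge\tfrac y{10}(1-\|\bar\theta\|^2)>\tfrac{yu}{40}>\gamma,$$
and the rule plays safe. Thus, at posteriors in $\mathcal P$, it takes a risky action with probability at most
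$$p=G(u)+2e^{-D/32}\le G(u)+1/T.$$

Choose $y^2=\min\{1,D/(160TG(u))\}$. Since $D\ge160$, we have $4Tp\le D/(20y^2)\le n+1$. Lemma 3 gives regret at least $yuT/100$, which implies (b). □

### A.3 Proofs of Corollaries 1 and 2

*Corollary 1.* RCPU has $K=\eta$ and $G(u)\ge\eta u$. Theorems 1(a) and 2(a) give conservativeness and the regret bound. For $s<t$, the policy $\pi_s$ is known at time $t$, so
$$\mathbb E\min_\pi\Delta_t(\pi)\le\mathbb E\Delta_t(\pi_s)=\mathbb E\Delta_s(\pi_s).$$
This gives the comparison between episodes.

For the converse, use the problem of A.2 with $u=1$ and $y^2=\min\{1,D/(20\eta T)\}$. At posteriors in $\mathcal P$, the safe action has regret $\gamma$ and risky actions have regret at least $5\gamma$. A $(1+\eta)$-conservative algorithm thus takes a risky action with probability at most $p=\eta/4$. The bound on posterior movement holds for every $D$, and $4Tp\le n+1$. Lemma 3 gives regret at least $yT/100$. □

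*Corollary 2.* We have $K<\infty$ exactly when $G(u)=O(u)$. If $G(u)\ge u^2/\mathrm{polylog}(1/u)$ near zero, then (4) is $\widetilde O(\sqrt{\Lambda T})$, since values $u<1/T$ contribute at most one.

Conversely, apply Theorem 2(b) with $T=\lceil u^{-3}\rceil$ and $D=\lceil160\log(3T)\rceil$. As $u\to0$, the term $uT\ge T^{2/3}$ exceeds any bound $\widetilde O(\sqrt T)$. Such a bound therefore forces $u/\sqrt{G(u)}\le\mathrm{polylog}(1/u)$.

For Dirichlet weights, each $1-w_i$ has law $\mathrm{Beta}((N-1)a,a)$. Hence $G(u)=\Theta(u^{(N-1)a})$, and we substitute this into (4). □

### A.4 Proof of Theorem 3

**Step 1: agreement forces exploration.** Fix $y$ and $0<\varepsilon\le2y$. Suppose that, for every history, there are at most $M=M(y,\varepsilon)$ policies such that each $f\in\mathcal F_t$ can be assigned one of them, $\pi'$, with

$$V^f_{\pi'}\ge\sup_{\pi:\,\omega_t(\pi)\le2y}V^f_\pi-\varepsilon.\tag{8}$$

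If $\delta_t(f,y)>\varepsilon$, this implies $V^f_{\pi'}>L_t(f,y)$. When all $N$ samples have $\delta_t(f,y)>\varepsilon$ and are assigned the same policy, that policy beats every policy of width at most $y$ in every sample. Hence $\omega_t(\pi_t)>y$.

Let $p_t=\phi_t\{f:\delta_t(f,y)>\varepsilon\}$. By convexity, this agreement has conditional probability at least $p_t^N/M^{N-1}$. Equation (5) and Jensen's inequality give

$$\frac1T\sum_t\mathbb Ep_t\le\min\Big\{1,\Big(\frac{\Lambda M^{N-1}}{Ty^2}\Big)^{1/N}\Big\}.$$

Suppose that, for some $\kappa\ge N$ and $Q\ge1$,

$$M^{N-1}/y^2\le Q\varepsilon^{-\kappa}\qquad\text{for all }0<\varepsilon\le2y.\tag{9}$$

Since $\min\{1,x^{1/N}\}\le x^{1/\kappa}$, we get $\sum_t\mathbb Ep_t\le(\Lambda Q)^{1/\kappa}T^{1-1/\kappa}/\varepsilon$. Integrate over $\varepsilon$, using the trivial bound $T$ below $1/T$:

$$\sum_t\mathbb E\,\delta_t(f^*,y)\le1+(\Lambda Q)^{1/\kappa}T^{1-1/\kappa}\log T.$$

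The scales $y<1/T$ contribute at most $4$ in total, and there are at most $\log_2T$ others. Since $\kappa\ge2$, Lemma 2 gives regret $\widetilde O((\Lambda Q)^{1/\kappa}T^{1-1/\kappa})$.

**Step 2: upper bound in (b).** By Pinsker's inequality, models within distance $\varepsilon/\sqrt H$ have values within $\varepsilon/2$ for every policy. The optimal policies of an $(\varepsilon/\sqrt H)$-net therefore satisfy (8), with $M\le C_0(\sqrt H/\varepsilon)^k$. As $y\ge\varepsilon/2$, condition (9) holds with $Q=O(1)$. Finally, $\Lambda=\widetilde O(1+d_E)$.

**Step 3: a width system for linear dynamics.** Keep the sets $\mathcal F_t$ and centers $\hat\theta_t$ of Lemma 1. Here $\beta=O(\log T)$. Let $\Sigma_t=I+\sum\psi(x)^\top\psi(x)$, summed over earlier episodes, and let $\rho^2=4+4\beta$. Define

$$z_\theta=\Sigma_t^{1/2}(\theta-\hat\theta_t)/\rho,\qquad A_t=\rho^2\sum_{h=1}^H\|\psi(x_h)\Sigma_t^{-1/2}\|_F^2,$$

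where $A_t$ is a function of the trajectory. The set $\{z_\theta:\theta\in\mathcal F_t\}$ contains zero and has diameter at most one. Also, $A_t\le\bar A:=\rho^2dHB^2=O(\log T)$, and

$$\sum_h\|\psi(x_h)(\theta-\theta')\|^2\le A_t\|z_\theta-z_{\theta'}\|^2.\tag{10}$$

Set $\omega_t(\pi)^2=\min\{1,\sup_{\theta\in\mathcal F_t}\mathbb E^\theta_\pi A_t\}$. By (10) and Pinsker's inequality, $\omega_t$ bounds value differences within $\mathcal F_t$.

For densities $p,q$, we have $p\le2q+2(\sqrt p-\sqrt q)^2$ and $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(q\|p)$. Applied to trajectory laws, these inequalities and (10) give
$$\mathbb E^\theta_\pi A_t\le(2+\bar A)\,\mathbb E^{\theta^*}_\pi A_t\qquad(\theta,\theta^*\in\mathcal F_t).$$

Along the executed trajectories, $\det\Sigma_{t+1}\ge(1+A_t/\rho^2)\det\Sigma_t$. Since $A_t/\rho^2\le dHB^2$ and $\det\Sigma_{T+1}\le(1+THB^2)^d$, we get $\sum_tA_t=O(\log^2T)$. This width system therefore has budget $O(\log^3T)$.

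**Step 4: upper bound in (a).** Put $\ell=2y\bar A$ and $\Pi'=\{\pi:\omega_t(\pi)\le2y\}$. We may assume that $\Pi'$ is nonempty. For $\pi\in\Pi'$ and $\theta\in\mathcal F_t$, we have $\mathbb E^\theta_\pi A_t\le4y^2\bar A\le\min\{\ell,\ell^2\}$.

Let $Z=\rho\sum_h\Sigma_t^{-1/2}\psi(x_h)^\top\xi_h$, where $\xi_h$ is the noise under $\theta$. Then $\mathbb E^\theta_\pi\|Z\|^2=\mathbb E^\theta_\pi A_t$. Write $z,z'$ for $z_\theta,z_{\theta'}$. By (10) and $e^x\ge1+x$, the likelihood ratio of $\theta'$ to $\theta$ is at least
$$1+\langle Z,z'-z\rangle-\tfrac12A_t\|z'-z\|^2.$$
Multiply by the return $R\in[0,1]$ and take expectations:

$$V^{\theta'}_\pi\ge V^\theta_\pi+\langle g,z'-z\rangle-\tfrac\ell2\|z'-z\|^2,\qquad g=\mathbb E^\theta_\pi[RZ],\quad\|g\|\le\ell.\tag{11}$$

For each $\theta\in\mathcal F_t$, choose $\pi_\theta\in\Pi'$ with value within $\varepsilon/4$ of $S(\theta)=\sup_{\Pi'}V^\theta_\pi$. Let $g_\theta$ be its vector in (11), and put $\zeta_\theta=2z_\theta+g_\theta/\ell$. Applying (11) in both directions gives

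$$\begin{aligned}
S(\theta')-V^{\theta'}_{\pi_\theta}
&\le[S(\theta')-V^{\theta'}_{\pi_\theta}]+[S(\theta)-V^\theta_{\pi_{\theta'}}]\\
&\le\tfrac\varepsilon2+\langle g_\theta-g_{\theta'},z-z'\rangle+\ell\|z-z'\|^2\\
&\le\tfrac\varepsilon2+\tfrac\ell4\|\zeta_\theta-\zeta_{\theta'}\|^2.
\end{aligned}$$

All $\zeta_\theta$ lie in the ball of radius $3$ in $\mathbb R^d$. The policies corresponding to a maximal $\sqrt{2\varepsilon/\ell}$-separated subset satisfy (8). By volume comparison,
$$M\le\big(1+6\sqrt{\ell/(2\varepsilon)}\big)^d\le(36\bar A)^{d/2}(2y/\varepsilon)^{d/2}.$$
Since $\kappa\ge(N-1)d/2$, $\kappa\ge2$ and $\varepsilon\le2y\le1$,
$$M^{N-1}/y^2\le\widetilde O(1)\,(2y/\varepsilon)^\kappa y^{-2}\le\widetilde O(1)\,\varepsilon^{-\kappa}.$$
This is (9), and Step 1 gives the upper bound.

**Step 5: lower bounds.** We apply Lemma 3 to three gate problems. In the first two, $n=0$ and $\mathcal P=\{\phi\}$.

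*The term $N$, in both parts.* Let $\theta\in\{-1,1\}$ with $\mathbb P(\theta=1)=(4T)^{-1/N}$. The only risky action produces $s_2=\theta+\xi$ and returns $\Phi(s_2)$. The safe return is $\Phi(1/\sqrt2)-1/(5N)$. One negative sample lowers the average risky value by at least $2/(5N)$. The rule therefore explores with probability at most $1/(4T)$. Playing safe has posterior regret $(4T)^{-1/N}/(5N)$, so the Bayes regret is $\Omega(T^{1-1/N})$. This class is linear and has two members.

*The term $(N-1)d/2$.* Let $\theta$ be uniform on $\{x\in\mathbb R^d:1/2\le\|x\|\le1\}$, and let risky actions range over the same set. They produce $s_2=\theta+\xi$ and return $e^{-\|s_2-a\|^2/2}$, so
$$V^\theta_a=2^{-d/2}e^{-\|\theta-a\|^2/4}.$$
The safe return is $2^{-d/2}(1-\varepsilon)$.

If the rule selects $a$, every sample satisfies $1-e^{-\|\theta_i-a\|^2/4}\le N\varepsilon$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, all samples lie within $\sqrt{32N\varepsilon}$ of the first. This has probability at most $p=(2(32N\varepsilon)^{d/2})^{N-1}$. Choose $\varepsilon$ so that $p=1/(4T)$. The regret is $\Omega(\varepsilon T)=\Omega(T^{1-2/((N-1)d)})$.

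*The term $2+(N-1)k$.* The first construction covers $k=0$, so let $k>0$. Use $\mathrm{Gate}(\{e_1,\dots,e_M\},y,y/(10N))$ with

$$y^{2+(N-1)k}=\frac{e^{-N^2}}{16T},\qquad M=\lceil y^{-k}\rceil,\qquad n=\lfloor y^{-2}\rfloor.$$

The class has diameter $\sqrt2y$ and at most $2y^{-k}$ members, so it satisfies the covering condition. By (6), the rule explores only when all samples coincide. At a posterior $\nu$, this has probability $X(\nu)=\sum_j\nu(j)^N$.

Let $\nu$ be the posterior after $n$ risky observations with sum $S$, and let $j^*$ be the true index. Then $\nu(j)\propto e^{yS_j}$. For $j\ne j^*$, the variable $y(S_{j^*}-S_j)$ has law $\mathsf N(ny^2,2ny^2)$. Convexity of $x\mapsto x^{1-N}$ gives

$$\mathbb EX(\nu)=\mathbb E\,\nu(j^*)^{N-1}\le M^{1-N}\,\mathbb E\Big[\frac1M\sum_je^{(N-1)y(S_{j^*}-S_j)}\Big]\le e^{N^2}M^{1-N}.$$

Put $p=4e^{N^2}M^{1-N}$ and $\mathcal P=\{\nu:X(\nu)\le p\}$. Along successive observations, $X$ is a submartingale. By Doob's inequality, the first $n+1$ posteriors lie in $\mathcal P$ with probability at least $3/4$. Our choice of $y$ gives $4Tp\le y^{-2}\le n+1$.

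For large $T$ we have $p\le1/2$, so the conditional regret on $\mathcal P$ is at least $y/(20N)$. The Bayes regret is $\Omega(yT)$, as required. □

### A.5 Proofs of Propositions 1 and 2

*Proposition 1.* Use the problem of A.2 with $y=1$ and $u=1/3$, so $\gamma=1/150$. Start at the safe policy. Until DCPU leaves it, the posterior equals the prior and the mean model is zero. The mean model strictly prefers the safe policy, so the first update returns it.

The second objective has dilution at least $1/2>u$. By A.2, the safe policy is its unique maximizer except with probability $2e^{-D/32}$, and it is feasible for every radius. For $T\le e^{D/32}/4$, DCPU thus stays safe throughout with probability at least $1/2$, and its regret is at least $\gamma T/2$.

To match the reward convention of [5], one may store a one-hot code of the action in the next state and pay the return one step later. The resulting value functions are $O(1)$-Lipschitz. □

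*Proposition 2.* After $j$ failures and no successes, the posterior density is $(j+1)(1-\theta)^j$. The posterior mean is at most $1/2$, so both actions have regret at least
$$\mathbb E(\theta-\tfrac12)_+=2^{-j-2}/(j+2).$$
By the AM-GM inequality, the joint density of $N$ samples is at most $((j+1)2^{-j})^N$ wherever their mean is at least $1/2$. This also bounds the probability of trying the coin again.

Let $n$ be the least nonnegative integer with $(n+1)2^{-n}\le(2T)^{-1/N}$. Then $1\le n=O(\log T)$ and $2^{-n}>(2T)^{-1/N}/(2n)$. Draw the coin outcomes in advance. The first $n$ are failures with probability $1/(n+1)$. Given this event, an $(n+1)$st toss occurs by time $T$ with probability at most $1/2$.

Hence, at each time $t\le T$, with probability at least $1/(2n+2)$ the history contains at most $n$ tosses, all failures. The Bayes regret is at least
$$\frac{T\,2^{-n-3}}{(n+1)(n+2)}=\Omega(T^{1-1/N}/\log^3T).\qquad\square$$

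## B Useful Lemmas

The first lemma is a version of the confidence and eluder arguments of [2, 6].

**Lemma 1.** *Every algorithm admits a width system with the budget (2).*

*Proof.* Let $\|g\|_t^2$ be the sum of $\|g(x)\|^2$ over the state-action pairs of earlier episodes. Let $\hat f_t$ be the least-squares estimate within a smallest $\alpha_0$-net, and define
$$\mathcal F_t=\{f\in\mathcal F:\|f-\hat f_t\|_t^2\le\beta\}.$$

For a net element $g$, let $Z(g)=\sum\langle\xi,g(x)-f^*(x)\rangle$, summed over the same data. Given $f^*$, each variable $\exp(\pm Z(g)/2-\|g-f^*\|_t^2/8)$ has mean one. Put $\iota=\log(2T\mathcal N(\alpha_0))$. With probability at least $1-1/T$, all net elements satisfy
$$|Z(g)|\le\tfrac14\|g-f^*\|_t^2+2\iota.$$
Some net element $g$ has $\|g-f^*\|_t^2\le1$, and least squares gives
$$\|\hat f_t-f^*\|_t^2-2Z(\hat f_t)\le\|g-f^*\|_t^2-2Z(g).$$
Together these imply $\|\hat f_t-f^*\|_t^2\le3+16\iota=\beta$.

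Let $\omega_t(\pi)$ and $b_t(x)$ be the diameters of $\{V^f_\pi\}$ and $\{f(x)\}$ as $f$ ranges over $\mathcal F_t$. If $f^*\in\mathcal F_t$, the triangle inequality and Pinsker's inequality give
$$\omega_t(\pi)^2\le\mathbb E^{f^*}_\pi\sum_hb_t(x_h)^2.$$

Fix $\varepsilon\ge\alpha_0$. Place the visited pairs with $b_t(x)>\varepsilon$, in order, into $\lfloor4\beta/\varepsilon^2\rfloor+H$ lists. Each such pair has witnesses $f,g\in\mathcal F_t$ with $\|f(x)-g(x)\|>\varepsilon$ and $\|f-g\|_t^2\le4\beta$. At most $H-1$ lists contain pairs from the current episode. Among the others, at most $\lfloor4\beta/\varepsilon^2\rfloor$ have $\sum\|f-g\|^2>\varepsilon^2$. The new pair can therefore be added to a list of which it is $\varepsilon$-independent.

Each list has length at most $d_E$, so at most $(4\beta/\varepsilon^2+H)d_E$ visited pairs have $b_t(x)>\varepsilon$. Thus

$$\sum_{t,h}b_t(x_{t,h})^2\le TH\alpha_0^2+\int_{\alpha_0}^{2B}2\varepsilon\Big(\frac{4\beta}{\varepsilon^2}+H\Big)d_E\,d\varepsilon\le\Lambda-1.$$

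The events $f^*\notin\mathcal F_t$ add at most one to $\sum_t\mathbb E\,\omega_t(\pi_t)^2$. □

**Lemma 2.** *For any weighted rule and any width system with budget $\Lambda$,*
$$\mathrm{BayesRegret}(T)\le3+\min\{T,\sqrt{\Lambda T}\}+\sum_y\sum_{t\le T}\mathbb E\,\delta_t(f^*,y).$$

*Proof.* The objective $\widehat V_t$ averages values under a random probability measure with conditional mean $\phi_t$. Let $b$ be its mass outside $\mathcal F_t$, so $\mathbb Eb\le1/T$. Since $\pi_t$ is a maximizer, $\widehat V_t(\pi_t)\ge v_t-b$.

If $f^*\in\mathcal F_t$, then also $\widehat V_t(\pi_t)\le V^{f^*}_{\pi_t}+\omega_t(\pi_t)+b$. On this event,
$$V^{f^*}_*-V^{f^*}_{\pi_t}\le V^{f^*}_*-v_t+\omega_t(\pi_t)+2b.$$
Moreover, $L_t(f^*,1)=V^{f^*}_*$ and $L_t(f^*,y)\to v_t$ as $y\to0$. Hence $V^{f^*}_*-v_t=\sum_y\delta_t(f^*,y)$. Off this event, the regret is at most one. Take expectations, sum over $t$, and bound the sum of widths by Cauchy–Schwarz. □

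**Lemma 3.** *In a gate problem, draw the successive risky observations in advance, and let $\nu^{(i)}$ be the posterior given the first $i$. Suppose a set $\mathcal P$ contains all of $\nu^{(0)},\dots,\nu^{(n)}$ with probability at least $3/4$. Suppose that, whenever $\phi_t\in\mathcal P$, the algorithm takes a risky action with conditional probability at most $p$ and has conditional expected regret at least $\gamma$. If $4Tp\le n+1$, then $\mathrm{BayesRegret}(T)\ge\gamma T/2$.*

*Proof.* After $i$ risky episodes, the posterior is $\nu^{(i)}$. Let $\tau$ be the first episode with $\phi_\tau\notin\mathcal P$, and let $X$ count the risky episodes $t\le T$ with $t<\tau$. Then $\mathbb EX\le Tp$.

If $\tau\le T$, then either some $\nu^{(i)}$ with $i\le n$ lies outside $\mathcal P$, or $X\ge n+1$. Hence
$$\mathbb P(\tau\le T)\le\frac14+\frac{Tp}{n+1}\le\frac12.$$
The Bayes regret is at least $\gamma\sum_t\mathbb P(\phi_t\in\mathcal P)\ge\gamma T/2$. □
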